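# JOINT MINIMAX LAWS FOR BUFFER SIZE AND MODEL MEMORY IN CONTINUAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual learner remembers in two ways: it keeps $M$ raw examples in a buffer, and it keeps $B$ bits of model state. We determine, up to logarithmic factors, which pairs $(M,B)$ allow a linear predictor to come within $O(\varepsilon)$ of full rehearsal. The setting is squared loss with bounded data, arbitrary task sequences and a comparator in the unit ball. The random seed and working memory are not charged. Let $D$ be the effective dimension of the features at scale $\varepsilon$. With a reservoir buffer, the target is attainable if and only if $M\gtrsim D/\varepsilon$, or $B\gtrsim D^2$, or $MB\gtrsim D^2/\varepsilon$. Without spectral assumptions, the minimax gap is therefore $\min\{M^{-1/2},(MB)^{-1/3},B^{-1/2}\}$, so the two memories together can be polynomially better than either alone. We also solve the problem for arbitrary selection rules when $B\ge M$, with logarithms that include the stream length. The best rule multiplies the required buffer size by the feature variance allowed outside the top $B/D$ directions. In this regime, reservoir sampling is minimax optimal without spectral decay, and can be polynomially suboptimal with it.

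## 1 INTRODUCTION

In continual learning (CL), tasks arrive one after another and most past data must be discarded. The usual remedy for the resulting forgetting is a buffer of old examples, often filled by reservoir sampling (Vitter, 1985; Buzzega et al., 2020). The buffer is not the only memory, however. Weights, optimizer statistics, curvature estimates and generators also carry information from task to task.

Anonymous (n.d.) compared reservoir replay with full rehearsal in a Gaussian linear model and concluded that buffer and model should grow together. That conclusion concerns one training rule on one data distribution. It leaves the underlying question open: *for a model of a given size, how many examples must be stored to match full rehearsal, whatever the training method?*

Two obstacles arise. (i) A lower bound must handle both memories at once. The model may record exactly what the buffer misses, and the choice of stored examples can itself encode information. (ii) An upper bound must make the memories cooperate before future tasks are known. For the first, we hide a matrix of weak correlations in an early task and let a later task ask for one of its rows. For the second, the model stores a linear sketch of the past, and the buffer estimates only what the sketch omits.

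**Table 1:** Worst-case gap to full rehearsal for bounded linear regression in unrestricted dimension, up to logarithms. For reservoir buffers, the minimax gap is the least of the first three rates in a row. For arbitrary selection with $B\ge M$, it is the lesser of the second and fourth.

| Features | Reservoir alone | State alone | Reservoir with state (Ours) | Best selection with state (Ours) |
|---|---|---|---|---|
| No spectral assumption | $M^{-1/2}$ | $B^{-1/2}$ | $(MB)^{-1/3}$ | $(MB)^{-1/3}$ |
| Spectral tail $k^{1-\alpha}$, $\alpha\geq1$ | $M^{-\frac{\alpha}{\alpha+1}}$ | $B^{-\frac\alpha2}$ | $(MB)^{-\frac{\alpha}{\alpha+2}}$ | $(MB^\alpha)^{-\frac{\alpha}{2\alpha+1}}$ |

Our contributions, for bounded linear regression and up to logarithmic factors, are as follows.

- We find the tradeoff between a reservoir buffer and model state for every spectral profile (Theorem 1). Between its two ends, only the product $MB$ matters. The bounds do not depend on the number, order or length of the tasks.
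- We find the tradeoff for arbitrary selection rules when $B\ge M$ (Theorem 2). This quantifies what any selection method can gain over reservoir sampling in the worst case.
- We show that, with a reservoir and one bit of state per parameter, the minimax gap is not monotone in the number $d$ of parameters. It rises until $d\approx\sqrt M$ and then falls to zero (Remark 2).

## 2 RELATED WORK

**Memory buffer-based CL.** Alternatives to reservoir sampling include gradient-based and coreset selection (Aljundi et al., 2019; Borsos et al., 2020). Methods without a buffer store curvature (Kirkpatrick et al., 2017) or the Gram matrix of random features (McDonnell et al., 2023). Daxberger et al. (2023) combine replay and regularization so that each corrects the other's estimate of past gradients. Our learner follows this principle.

**Theoretical analysis of CL.** Evron et al. (2022) and Lin et al. (2023) study linear CL without replay. He et al. (2026) and Peng et al. (2026) analyze particular replay estimators. Chen et al. (2022) and Xu (2027) prove memory bounds for a single budget of bits, in PAC learning and in protective model updates respectively. Li et al. (2025) relate memory to accuracy for structural regularizers and leave the corresponding question for replay open.

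**Sampling and sketching.** The two ends of our tradeoff are known in substance. The sample size $D/\varepsilon$ is the classical one for kernel regression (Caponnetto & De Vito, 2007). Space quadratic in the dimension is familiar from streaming regression, where it is also forced by a later query (Clarkson & Woodruff, 2009). Counting examples and bits separately goes back to sample compression (Littlestone & Warmuth, 1986). Our algorithms borrow the use of a sketch to reduce sampling variance (Meyer et al., 2021), iteration with fresh sketches (Pilanci & Wainwright, 2016), and online leverage scores (Cohen et al., 2016). To our knowledge, the joint laws and their lower bounds are new.

The closest study is Anonymous (n.d.), which differs from ours in three ways. (1) It evaluates minimum-norm interpolation, whereas we optimize over all learners. (2) It takes features to be isotropic Gaussian and treats stored features as independent of the current weights. We allow arbitrary bounded data and use the examples actually stored. (3) It equates model size with feature dimension, whereas we vary the two separately.

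## 3 PRELIMINARY

### 3.1 Problem setup

The tasks are concatenated into a sequence $(x_i,y_i)_{i\le n}$, fixed in advance, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $|y_i|\le1$. Define
$$L(w)=\frac1n\sum_{i=1}^n(x_i^\top w-y_i)^2,\qquad L^*=\min_{\|w\|\le1}L(w),\qquad H=\frac1n\sum_{i=1}^n x_ix_i^\top .$$
Full rehearsal over the unit ball attains $L^*$. The **gap** of a learner with output $\hat w\in\mathbb R^d$ is $\mathbb E L(\hat w)-L^*$. It measures the loss caused by discarding data. The norm of $\hat w$ is not restricted.

We write $c,C$ for positive absolute constants and $\|v\|_S^2=v^\top Sv$. For $S\succeq0$, let $\tau_r(S)$ be the sum of all but its $r$ largest eigenvalues. Equivalently, it is the least trace of $S$ on the orthogonal complement of a subspace of dimension at most $r$.

**Definition 1.** *A profile is a sequence $1=t_1\ge t_2\ge\dots\ge0$. The class $\mathcal S(t)$ consists of the sequences with $\tau_{k-1}(H)\le t_k$ for all $k$. For $0<\varepsilon\le1/2$, its effective dimension is*
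$$D=\max\{k:\ t_k\ge\varepsilon k\}\le1/\varepsilon .$$

The profile $t\equiv1$ imposes nothing and gives $D=\lfloor1/\varepsilon\rfloor$. The profile $t_k=k^{1-\alpha}$ gives $D=\lfloor\varepsilon^{-1/\alpha}\rfloor$, and $t_k=\mathbf 1\{k\le d\}$ gives $D=\min\{d,\lfloor1/\varepsilon\rfloor\}$. The learner knows the profile, but not the eigenvectors of $H$.

### 3.2 Memory buffer

**Definition 2.** *An $(M,B)$-learner reads the examples one at a time. Between examples it holds only a buffer of at most $M$ past examples, with their arrival times, and a state of $B$ bits. Its updates and output may be arbitrary functions of this memory, the arriving example, the clock, and a random seed independent of the data.*

The state includes everything learned from data, such as weights, sketches and importance weights. The seed plays the role of a random initialization. A **reservoir learner** fills its buffer by reservoir sampling, so the buffer is a uniform subset of the past. A general learner may select examples by any rule.

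### 3.3 Training setting

Both upper bounds use the following procedure. Let $\Lambda\ge\log(2/\varepsilon)$, and let $m=2D+\lceil C_1\Lambda\rceil$ for a large constant $C_1$.

**Features.** Draw $\Psi\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1/m)$ entries. Set $z_i=(\Psi^\top x_i,y_i)$ if $\|\Psi^\top x_i\|\le2$, and $z_i=0$ otherwise. Define
$$\Sigma=\frac1n\sum_i z_iz_i^\top,\qquad \mathcal V=\{(v',-1):\|v'\|\le2\},\qquad F(v)=v^\top\Sigma v .$$
Then $\|z_i\|^2\le5$, and $\|v\|^2\le5$ on $\mathcal V$.

**State.** Let $R=\lceil9\Lambda\rceil$. Draw $\Omega_1,\dots,\Omega_R\in\mathbb R^{(m+1)\times K}$ with independent $\mathcal N(0,1/K)$ entries, where $K\le m$. The state holds running averages $Y_j\approx\Sigma\Omega_j$, with $O(\Lambda)$ bits per entry (Lemma 2).

**Buffer.** For a parameter $\mu>0$, the buffer supplies a matrix $\hat A\succ0$ intended to satisfy
$$A/2\preceq\hat A\preceq2A,\qquad A=\Sigma+\mu I. \tag{1}$$
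It also supplies $R$ batches of $b$ examples drawn from a distribution $\pi$ on $[n]$. Given $\Psi$, these draws are i.i.d. and independent of $\hat A$ and the sketches. Let $\hat\Sigma_j$ be the average of $z_iz_i^\top/(n\pi_i)$ over batch $j$.

**Training procedure.** Start from $v_0=(0,-1)$. For $j=1,\dots,R$, choose $u_j\in\mathbb R^K$ as a function of $(\hat A,v_{j-1},\Omega_j)$, and set
$$g_j=Y_ju_j+\hat\Sigma_j(v_{j-1}-\Omega_ju_j), \tag{2}$$
$$v_j=\arg\min_{v\in\mathcal V}\ 2\langle g_j,v-v_{j-1}\rangle+4\|v-v_{j-1}\|_{\hat A}^2. \tag{3}$$
The output is $\hat w=\Psi v_R'$. In (2), the state supplies the gradient for the part $\Omega_ju_j$ of the predictor, and the buffer estimates the remainder.

## 4 THEORETICAL RESULTS ON THE GAP TO FULL REHEARSAL

### 4.1 Reservoir sampling-based memory buffer

**Theorem 1.** *Fix a profile $t$ and $0<\varepsilon\le1/2$. Let $D$ be the effective dimension and $\Lambda=\log(2/\varepsilon)$.*

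*(a) Some reservoir $(M,B)$-learner has gap at most $C\varepsilon$ on every sequence in $\mathcal S(t)$, provided that*
$$M\ge C\Lambda^2\frac D\varepsilon\qquad\text{or}\qquad B\ge C\Lambda^3D^2\qquad\text{or}\qquad MB\ge C\Lambda^5\frac{D^2}\varepsilon .$$

*(b) Let $d\ge D\ge2$. Every reservoir $(M,B)$-learner has gap at least $c\varepsilon$ on some sequence in $\mathcal S(t)$, provided that*
$$M\le\frac D\varepsilon\qquad\text{and}\qquad B\le cD^2\qquad\text{and}\qquad MB\le c\frac{D^2}\varepsilon .$$
*The same holds for every buffer rule that ignores the contents of the examples. The hard sequence consists of equally long noiseless tasks, each with a ground truth vector in the unit ball.*

*Proof Sketch.* A sketch with $k$ columns costs about $kD$ bits and reproduces predictions with mean squared error $O(1/k)$. It lowers the variance of (2) from $D/M$ to $D/(kM)$. Thus $(M,B)\approx(D/(\varepsilon k),kD)$ is feasible for each $k\le D$.

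Conversely, we plant about $kD$ signs in the covariance of an early task. That task is fitted by $w=0$, so the signs do not matter when it is learned. The last task makes one row of them relevant. The buffer and state together hold too little information to recover a typical row. Appendix B.1 gives the proof. □

**Corollary 1.** *Let $M,B\ge1$. Up to factors polylogarithmic in $M+B$, the minimax gap of reservoir learners is as follows.*

*(i) For $t_k=k^{1-\alpha}$ with fixed $\alpha\ge1$ and unrestricted $d$, it is*
$$\min\big\{M^{-\frac\alpha{\alpha+1}},\ (MB)^{-\frac\alpha{\alpha+2}},\ B^{-\frac\alpha2}\big\}.$$

*(ii) For all sequences in $\mathbb R^d$, when $B\le cd^2$, it is*
$$\min\Big\{M^{-1/2},\ (MB)^{-1/3},\ B^{-1/2},\ \frac dM,\ \frac{d^2}{MB}\Big\}.$$

**Remark 1** (Pairing). *Take $\alpha=1$. A reservoir of size $S$ or a state of size $S$ gives gap $S^{-1/2}$, while both together give $S^{-2/3}$. The product term governs the range $\sqrt M\le B\le M^2$. Outside this range, the smaller memory does not improve the rate.*

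**Remark 2** (Overparameterization). *Take $B=d\ge1/c$ in (ii). The rate is $d/M$ for $d\le\sqrt M$, then $(Md)^{-1/3}$ up to $d=M^2$, and $d^{-1/2}$ beyond. At first, added parameters mainly enlarge what must be remembered. Later, the storage they provide outweighs this cost.*

**Remark 3** (Task similarity). *The value $L^*$ measures how much the tasks conflict. Take $t\equiv1$ and restrict to $L^*\le\sigma^2$, where $2\varepsilon\le\sigma^2\le1$. The first threshold in Theorem 1 becomes $\sigma^2/\varepsilon^2$, and the other two are unchanged. Thus $k$ sketch columns save as many examples as a reduction of $L^*$ to $1/k$, and the two savings do not multiply.*

**Remark 4** (Generalization). *Suppose the examples are independent draws from their task distributions, and take $t\equiv1$. The learner of Theorem 1(a) has excess population loss $O(\varepsilon+n^{-1/2})$, with tasks weighted by their sizes. Hence $M=B=\tilde O(n^{3/4})$ attains the standard $O(n^{-1/2})$ guarantee of full rehearsal.*

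Appendix B.2 proves Corollary 1 and Remarks 3 and 4.

### 4.2 Selection-based memory buffer

We now allow any selection rule. For $1\le k\le D$, define
$$M_k=t_k\cdot\frac{D}{\varepsilon k}.$$
Since $t_k\ge t_D\ge\varepsilon D$, we have $M_k\ge D$.

**Theorem 2.** *Fix a profile $t$, a value $0<\varepsilon\le1/2$ and an integer $1\le k\le D$.*

*(a) Let $N$ be a known bound on the length, and let $\Lambda=\log(2N/\varepsilon)$. If $M\ge C\Lambda^4M_k$ and $B\ge C\Lambda^5(kD+M_k)$, some $(M,B)$-learner has gap at most $C\varepsilon$ on every sequence in $\mathcal S(t)$ of length at most $N$.*

*(b) Let $d\ge D\ge2$. If $M\le M_k$ and $M+B\le ckD$, every $(M,B)$-learner has gap at least $c\varepsilon$ on some sequence in $\mathcal S(t)$. The sequence consists of two noiseless tasks and has length $O(\varepsilon^{-2})$. The bound holds even if memory is limited only at the task boundary.*

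When $B\ge M$, the two parts determine the tradeoff up to logarithmic factors in the budgets. To see this, put $k=\lceil2B/(cD)\rceil$. If $k\le D$ and $M\le M_k$, part (b) applies. Otherwise part (a) or Theorem 1(a) applies once the budgets are enlarged by such factors.

*Proof Sketch.* Sampling by leverage scores makes the variance of (2) proportional to the average error of the sketch. A suitable $u_j$ reduces this error from $1/k$ to $t_k/k$. For the converse, we rescale the hard instance to fit the profile and bound the information conveyed by the choice of examples. Appendix C.1 gives the proof. □

**Corollary 2.** *Let $t_k=k^{1-\alpha}$ with fixed $\alpha\ge1$, let $d$ be unrestricted, and let $B\ge M\ge1$. Put*
$$\rho=\min\big\{(MB^\alpha)^{-\frac{\alpha}{2\alpha+1}},\ B^{-\frac\alpha2}\big\}.$$
*For $N\ge C_\alpha\rho^{-2}$, the minimax gap of all $(M,B)$-learners on sequences of length at most $N$ is $\rho$, up to factors polylogarithmic in $N$.*

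**Remark 5** (The value of selection). *With $B\approx kD\ge M$, the best rule needs a fraction $t_k$ of the examples that a reservoir needs. If only boundedness or a dimension bound is assumed, then $t_k=1$. No selection method then improves on reservoir sampling by more than logarithmic factors in the worst case. For $\alpha>1$ and $M=B$, selection gives a strictly better exponent.*

## 5 CONCLUSION

We characterized the buffer size and model memory needed to match full rehearsal in bounded linear regression. With room for $k\ll D$ vectors of the effective dimension, a reservoir needs about $D/(\varepsilon k)$ examples. The best selection rule needs a fraction $t_k$ of these when $B\ge M$. Once $k$ reaches the order of $D$, up to logarithms, no buffer is needed.

**Limitation:** The results are worst-case and concern squared loss with fixed features and linear outputs. Examples and bits are counted separately, and the seed and working memory are free. The matching learners store sketches, so we do not claim that ordinary replay training attains these rates. For selection rules with $B\ll M$, our bounds need not match.

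## REFERENCES

R. Aljundi, M. Lin, B. Goujaud, and Y. Bengio. Gradient based sample selection for online continual learning. *NeurIPS*, 2019.

Anonymous. Towards understanding memory buffer based continual learning. Manuscript, n.d.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

Z. Borsos, M. Mutny, and A. Krause. Coresets via bilevel optimization for continual learning and streaming. *NeurIPS*, 2020.

P. Buzzega, M. Boschini, A. Porrello, D. Abati, and S. Calderara. Dark experience for general continual learning: a strong, simple baseline. *NeurIPS*, 2020.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.

X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

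M. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016.

E. Daxberger et al. Improving continual learning by accurate gradient reconstructions of the past. *TMLR*, 2023.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

J. He, L. Bai, and X. Yang. Understanding the role of rehearsal scale in continual learning under varying model capacities. arXiv:2602.20791, 2026.

J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.

H. Li, J. Wu, and V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.

S. Lin, P. Ju, Y. Liang, and N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.

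N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

M. McDonnell et al. RanPAC: Random projections and pre-trained models for continual learning. *NeurIPS*, 2023.

R. Meyer, C. Musco, C. Musco, and D. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

L. Peng, U. K. R. Tadipatri, Z. Xu, E. Eaton, and R. Vidal. Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578, 2026.

M. Pilanci and M. Wainwright. Iterative Hessian sketch. *JMLR*, 2016.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

J. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Softw.*, 1985.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

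P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2027.

## A USEFUL LEMMAS

### A.1 Properties of the sketch

The first lemma adapts the range-finder argument of Halko et al. (2011).

**Lemma 1.** *Fix $S\succeq0$, a vector $v$ and an integer $r\ge0$. Let $\Omega$ have $K\ge2r+8$ columns and independent $\mathcal N(0,1/K)$ entries. There is $u=u(S,v,\Omega)$ such that*
$$\mathbb E[\Omega u\mid u]=v,\qquad \mathbb E\big[\|\Omega u-v\|_S^2\mid u\big]\le\|u\|^2\tau_r(S)/K,$$
$$\mathbb E\|u\|^4\le4\|v\|^4,\qquad \Pr(\|u\|>2\|v\|)\le e^{-K/32}.$$

*Proof.* If $v=0$, take $u=0$. Otherwise let $U$ have $r'\le r+1$ orthonormal columns spanning $v$ and the top $r$ eigenvectors of $S$. Put $G=U^\top\Omega$ and $u=G^\top(GG^\top)^{-1}U^\top v$. Then $\Omega u-v=(I-UU^\top)\Omega u$.

The matrix $(I-UU^\top)\Omega$ is independent of $G$. Given $G$, the error is therefore centered Gaussian with covariance $\|u\|^2(I-UU^\top)/K$. This proves the first two claims.

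By the inverse Wishart law, $\|u\|^2$ is distributed as $K\|v\|^2/\chi^2_\nu$, where $\nu=K-r'+1\ge K/2+4$. The other claims follow from $\mathbb E(\chi_\nu^2)^{-2}=1/((\nu-2)(\nu-4))$ and $\Pr(\chi^2_\nu<\nu/2)\le e^{-\nu/16}$. □

**Lemma 2.** *The average of any number of values $f_i\in[-a,a]$ can be maintained in $h+2$ bits with mean squared error at most $2^{1-h}a^2$.*

*Proof.* Use the grid of spacing $2^{-h}a$ in $[-a,a]$, and set $\phi_0=0$. Obtain $\phi_i$ by unbiased rounding of $\phi_{i-1}+(f_i-\phi_{i-1})/i$ to a neighboring grid point. The value being rounded is within $2a/i$ of a grid point. Hence the rounding error $\zeta_i$ has conditional mean zero and conditional variance at most $2^{1-h}a^2/i$. The claim follows from $n\phi_n=\sum_if_i+\sum_ii\zeta_i$. □

### A.2 Properties of the training procedure

**Lemma 3.** *For any random $v\in\mathcal V$, we have $\mathbb EL(\Psi v')-L^*\le\mathbb E[F(v)-\min_{\mathcal V}F]+6\varepsilon$.*

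*Proof.* Let $w^*$ attain $L^*$, and apply Lemma 1 to $(H,w^*,\Psi)$ with $r=D$. Since $\tau_D(H)\le t_{D+1}<\varepsilon(D+1)\le\varepsilon m$ and $L$ is quadratic,
$$\mathbb E[L(\Psi u)\mid u]\le L^*+\varepsilon\|u\|^2 .$$
Compare with $u$ when $\|u\|\le2$ and with $0$ otherwise. As $L(0)\le1$,
$$\mathbb E\min_{\|v'\|\le2}L(\Psi v')\le L^*+4\varepsilon+e^{-m/32}\le L^*+5\varepsilon .$$
On $\mathcal V$ we also have
$$0\le L(\Psi v')-F(v)\le\frac1n\sum_i(2\|\Psi^\top x_i\|+1)^2\,\mathbf 1\{\|\Psi^\top x_i\|>2\}. \tag{4}$$
Each $\|\Psi^\top x_i\|^2$ is stochastically dominated by $\chi^2_m/m$. By Cauchy–Schwarz and the chi-square tail bound, the right side has mean at most $Ce^{-cm}\le\varepsilon$. □

**Lemma 4.** *Suppose that $e^{-C\Lambda}\le\mu\le\varepsilon$, that (1) holds with probability at least $1-\varepsilon$, and that $\mathbb E\|u_j\|^4\le C$ for all $j$. Then the gap of the training procedure is at most $C\varepsilon+C\max_jV_j$, where*
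$$V_j=\frac1{bn}\,\mathbb E\sum_{i=1}^n\frac{\|z_i\|_{A^{-1}}^2}{n\pi_i}\big(z_i^\top(v_{j-1}-\Omega_ju_j)\big)^2 .$$

*Proof.* (1) *Descent.* Assume (1). Write $e_j=g_j-\Sigma v_{j-1}$, $\delta=v_j-v_{j-1}$ and $\Delta_j=F(v_j)-\min_{\mathcal V}F$. For any $\delta'$ with $v_{j-1}+\delta'\in\mathcal V$,
$$\begin{aligned}
\Delta_j-\Delta_{j-1}&=2\langle g_j-e_j,\delta\rangle+\|\delta\|_\Sigma^2\\
&\le2\langle g_j,\delta\rangle+4\|\delta\|_{\hat A}^2+\|e_j\|_{A^{-1}}^2\\
&\le2\langle g_j,\delta'\rangle+8\|\delta'\|_A^2+\|e_j\|^2_{A^{-1}}\\
&\le2\langle\Sigma v_{j-1},\delta'\rangle+9\|\delta'\|_A^2+2\|e_j\|^2_{A^{-1}} .
\end{aligned}$$
The middle inequality uses (3). The other two use $2|\langle e,\delta\rangle|\le\|e\|^2_{A^{-1}}+\|\delta\|_A^2$.

Let $v^*$ minimize $F$ on $\mathcal V$. Put $\omega=v^*-v_{j-1}$ and $\delta'=\omega/9$. Since $2\langle\Sigma v_{j-1},\omega\rangle=-\Delta_{j-1}-\|\omega\|_\Sigma^2$ and $\|\omega\|\le4$,
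$$\Delta_j\le\tfrac89\Delta_{j-1}+\tfrac{16}9\mu+2\|e_j\|^2_{A^{-1}} .$$
We have $\Delta_0\le1$ and $(8/9)^R\le\varepsilon$. When (1) fails, we still have $\Delta_R\le25$. Thus
$$\mathbb E\Delta_R\le42\varepsilon+18\max_j\mathbb E\|e_j\|_{A^{-1}}^2 .$$

(2) *Gradient error.* By (2),
$$e_j=(\hat\Sigma_j-\Sigma)(v_{j-1}-\Omega_ju_j)+(Y_j-\Sigma\Omega_j)u_j .$$
Given $\Psi,v_{j-1},\Omega_j,u_j$, the first term is an average of $b$ centered i.i.d. vectors. Its mean squared $A^{-1}$-norm is therefore at most $V_j$.

For the second term, use Lemma 2 with $a=5\|\Omega_j\|_F$, which depends only on the seed. The rounding coins of $Y_j$ are independent of $(\Psi,\Omega_j,u_j)$. The mean squared $A^{-1}$-norm is at most
$$C2^{-h}mK\,\mathbb E\big[\|\Omega_j\|_F^2\|u_j\|^2\big]/\mu\le C2^{-h}m^3/\mu .$$
This is at most $\varepsilon$ for some $h=O(\Lambda)$. Lemma 3 completes the proof. □

### A.3 Hard task sequences

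Let $d_1\le d_2$ be powers of two, and let $T\ge2$. Choose $a,\beta\in(0,1]$ and $\gamma\in(0,1/2]$ with
$$a^2\gamma^2d_2\le\beta^2d_1. \tag{5}$$
Every task has $s=2d_2\lceil800/\gamma^2\rceil$ examples in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, padded with zeros if necessary. Here $e_j$ denotes a standard basis vector. Draw $\Theta\in\{\pm1\}^{d_1\times d_2}$, $J\in[d_1]$ and $\iota\in[T-1]$ independently and uniformly.

- **Task $\iota$** has i.i.d. examples given $\Theta$. Draw $l$ uniformly from $[d_2]$. Then draw $\xi\in\{\pm1\}^{d_1}$ with independent coordinates of means $\gamma\Theta_{jl}$. Set $x=(a\xi/\sqrt{d_1},\ \beta e_l)/\sqrt2$ and $y=0$.
- **The other tasks before $T$** have $x=0$ and $y=0$.
- **Task $T$** contains $s/(2d_1)$ copies of each $(ae_j,0)$ and $s/(2d_2)$ copies of each $(0,\beta e_l)$, in a fixed order. Its labels come from the ground truth $(e_J,0)$.

Let $Z$ consist of the seed, $\iota$, and the learner's memory just before task $T$. The output is a function of $(Z,J)$, and $J$ is independent of $(\Theta,Z)$. Information is measured in nats.

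**Lemma 5.** *If $I(\Theta;Z)\le d_1d_2/200$, the gap averaged over this construction is at least $a^2\gamma^2/(800\,Td_1)$.*

*Proof.* Write $w=(\sqrt{d_1}\,p,\ (a/\beta)\sqrt{d_2}\,q)$ and $p_0=e_J/\sqrt{d_1}$. Then $L(w)=\frac{a^2}{2T}\hat f(p,q)$, where
$$\hat f(p,q)=\frac1s\sum_{i=1}^s(\xi_i^\top p+\sqrt{d_2}\,q_{l_i})^2+\|p-p_0\|^2+\|q\|^2 .$$

(1) *The joint optimum is correlated with row $J$.* Put $W=\Theta/\sqrt{d_2}$, $S=WW^\top$, $\kappa=2-\gamma^2\in[7/4,2]$ and $r=\gamma/\sqrt{d_1}$. Given $(\Theta,J)$, the mean of $\hat f$ is
$$f(p,q)=(1-\gamma^2)\|p\|^2+\|q+\gamma W^\top p\|^2+\|p-p_0\|^2+\|q\|^2 .$$
Its minimizer is
$$p^\circ=(\kappa I+\gamma^2S/2)^{-1}p_0,\qquad q^\circ=-\gamma W^\top p^\circ/2 .$$
We have $\|p^\circ\|\le1/(\kappa\sqrt{d_1})$. Since $S_{JJ}=1$, we also have $\|q^\circ\|\le r/(2\kappa)\le r/3$. By (5), the corresponding $w^\circ$ satisfies $\|w^\circ\|^2\le16/49+1/9<1$. Hence $L^*\le L(w^\circ)$.

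Let $\theta_j=W^\top e_j$, a unit vector. Use $S(\kappa I+\gamma^2S/2)^{-1}\succeq S/\kappa-\gamma^2S^2/(2\kappa^2)$ and $\mathbb E(S^2)_{JJ}=1+(d_1-1)/d_2\le2$. These give
$$-\mathbb E\langle\theta_J,q^\circ\rangle\ge\frac r2\Big(\frac1\kappa-\frac{\gamma^2}{\kappa^2}\Big)\ge\frac r5. \tag{6}$$

(2) *The output is less correlated.* Let $(\hat p,\hat q)$ be the output. Let $\bar q=\bar q(Z,J)$ be the projection of $\hat q$ onto the ball of radius $r$. For fixed $q$ in that ball, $\langle\theta_j,q\rangle$ is centered and subgaussian with variance proxy $r^2/d_2$.

We use Lemma 1 of Xu & Raginsky (2017). It states that if $\phi(X,Z)$ has variance proxy $\sigma^2$ under the product of the marginals, then its means under the joint and product laws differ by at most $\sqrt{2\sigma^2I(X;Z)}$. Apply it to each $\langle\theta_j,\bar q(Z,j)\rangle$. The rows are independent, so $\sum_jI(\theta_j;Z)\le I(\Theta;Z)$. Averaging over $J$ gives
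$$|\mathbb E\langle\theta_J,\bar q\rangle|\le r\sqrt{\frac{2I(\Theta;Z)}{d_1d_2}}\le\frac r{10}.$$
Together with (6), this yields $\mathbb E\|\hat q-q^\circ\|^2\ge(\mathbb E\|\bar q-q^\circ\|)^2\ge r^2/100$.

(3) *The sampling error is small.* Let $g=\nabla\hat f(p^\circ,q^\circ)/2$. Given $(\Theta,J)$, it is the centered average of $s$ independent copies of $(\xi^\top p^\circ+\sqrt{d_2}q^\circ_l)(\xi,\sqrt{d_2}e_l)$. The scalar factor has second moment at most $f(p^\circ,q^\circ)\le f(0,0)=1/d_1$. Hence $\mathbb E\|g\|^2\le2d_2/(d_1s)\le r^2/800$.

Put $\delta=(\hat p-p^\circ,\hat q-q^\circ)$. Since $\nabla^2\hat f\succeq2I$,
$$\hat f(\hat p,\hat q)-\hat f(p^\circ,q^\circ)\ge2\langle g,\delta\rangle+\|\delta\|^2\ge\tfrac12\|\delta\|^2-2\|g\|^2 .$$
The right side has mean at least $r^2/400$. Multiplying by $a^2/(2T)$ proves the lemma. □

**Lemma 6.** *(a) If the seed determines the positions held in the buffer, then $I(\Theta;Z)\le B+Md_1\gamma^2/(T-1)$.*

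*(b) If $T=2$, every learner satisfies $I(\Theta;Z)\le B+Md_1\gamma^2+4\sqrt{Ms}$.*

*Proof.* Condition on the seed and $\iota$, which are independent of $\Theta$. By the chain rule, the state adds at most $B$ to the information in the buffer.

Let $P_\Theta$ be the law of $(\xi,l)$, and let $P_0$ be the uniform law. Their ratio is $\ell_\Theta(\xi,l)=\prod_j(1+\gamma\Theta_{jl}\xi_j)$. Thus
$$\mathbb E_{P_\Theta}\ell_\Theta=(1+\gamma^2)^{d_1}\le e^{d_1\gamma^2},\qquad \mathrm{KL}(P_\Theta\|P_0)\le d_1\gamma^2 .$$

(a) The stored examples of task $\iota$ are i.i.d. given $\Theta$, so each contributes at most $d_1\gamma^2$. Averaged over $\iota$, their number is at most $M/(T-1)$. The other stored examples are zero.

(b) Let $\mathcal A$ be the family of subsets of $[s]$ of size at most $M$. Then $\log|\mathcal A|\le2\sqrt{Ms}$. For $1\le M\le s$ this follows from $|\mathcal A|\le(es/M)^M$, and the other cases are immediate.

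Let $Q\in\mathcal A$ be the selected set. As a reference law for the buffer, take a uniform member of $\mathcal A$ with i.i.d. $P_0$ contents. Given $\Theta$, the probability of any particular buffer is at most the probability that its examples occur at its positions. Mutual information is at most the mean divergence from any reference law. Hence the information in the buffer is at most
$$\mathbb E\log\Big(|\mathcal A|\prod_{i\in Q}\ell_\Theta(\xi_i,l_i)\Big)\le\log|\mathcal A|+\log\sum_{Q'\in\mathcal A}\mathbb E\prod_{i\in Q'}\ell_\Theta(\xi_i,l_i)\le2\log|\mathcal A|+Md_1\gamma^2 .\qquad\square$$

**Block sizes.** Given $D\ge2$ and $1\le k\le D$, let $d_2$ be the largest power of two at most $D/2$. Let $d_1$ be the largest power of two at most $\min\{k,d_2\}$. Then
$$k/4\le d_1\le k,\qquad D/4\le d_2\le D/2,\qquad d_1+d_2\le D. \tag{7}$$
Both lower bounds use these sizes and the constant $c_1=1/1600$.

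## B RESERVOIR SAMPLING-BASED MEMORY BUFFER

### B.1 Proof of Theorem 1

**Part (a).** A reservoir yields $M$ i.i.d. uniform draws from the past. Suppose $q$ distinct examples have been drawn so far. With probability $q/n$, repeat one of them uniformly. Otherwise take a uniform unused member of the reservoir. We may therefore take $\pi_i=1/n$.

Fix $1\le k\le D$. Set $K=k$, $\mu=\varepsilon$, $u_j=\Omega_j^\top v_{j-1}$ and $b=\lceil C(m/k+\Lambda)/\varepsilon\rceil$. Let $\hat A=\hat\Sigma_0+\varepsilon I$, using one extra batch.

The matrices $A^{-1/2}(z_iz_i^\top+\varepsilon I)A^{-1/2}$ are positive semidefinite, with mean $I$ and norm at most $6/\varepsilon$. By the matrix Chernoff bound (Tropp, 2012), an average of $b$ independent copies has spectrum in $[1/2,2]$, except with probability at most $2(m+1)e^{-cb\varepsilon}\le\varepsilon$. This gives (1).

Gaussian moments give $\mathbb E\|u_j\|^4\le75$. For fixed $z,v$ of squared norm at most $5$, they also give
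$$\mathbb E\big(z^\top(I-\Omega_j\Omega_j^\top)v\big)^2=\frac{\|z\|^2\|v\|^2+(z^\top v)^2}k\le\frac{50}k .$$
The matrix $\Omega_j$ is independent of $(\Psi,v_{j-1})$, and $\frac1n\sum_i\|z_i\|^2_{A^{-1}}=\operatorname{tr}(A^{-1}\Sigma)\le m+1$. Thus $V_j\le50(m+1)/(bk)\le\varepsilon$.

Lemma 4 gives gap $O(\varepsilon)$. Since $m=O(\Lambda D)$, the learner uses
$$(R+1)b=O\Big(\frac{\Lambda^2D}{\varepsilon k}\Big)\text{ examples}\qquad\text{and}\qquad O(Rmk\Lambda)=O(\Lambda^3kD)\text{ bits}. \tag{8}$$

Each end of this range needs only one memory.

- For $k=1$, take $u_j=0$ instead. Then $V_j\le25(m+1)/b\le\varepsilon$, and no state is used.
- With $O(m^2\Lambda)=O(\Lambda^3D^2)$ bits, Lemma 2 maintains $\tilde\Sigma$ with $\mathbb E\|\tilde\Sigma-\Sigma\|_F\le\varepsilon$. A minimizer of $v^\top\tilde\Sigma v$ on $\mathcal V$ has $F(v)-\min_{\mathcal V} F\le10\|\tilde\Sigma-\Sigma\|_F$. Lemma 3 then gives gap $O(\varepsilon)$ with no buffer.

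This proves that the first two conditions suffice. Now assume the third, and put $k=\lfloor B/(C'\Lambda^3D)\rfloor$ for a large constant $C'$. If $k\ge D$, the state alone suffices. If $k=0$, the bound on $MB$ implies that the buffer alone suffices. Otherwise $k\ge B/(2C'\Lambda^3D)$, and both budgets in (8) are met.

**Part (b).** Let $c_2=1/6400$, take $c\le c_2/2$, and put $k=\max\{1,\lceil B/(c_2D)\rceil\}$. The hypotheses imply
$$k\le D,\qquad B\le c_2kD,\qquad M\le D/(\varepsilon k). \tag{9}$$
For the last inequality when $k\ge2$, use $k\le2B/(c_2D)$.

Use the construction of Appendix A.3 with
$$a=\beta=1,\qquad T=\lceil2/t_D\rceil,\qquad\gamma^2=c_1\varepsilon k/t_D .$$
Since $t_D\ge\varepsilon D$, we have $\gamma^2\le c_1k/D$. So $\gamma\le1/2$, and (5) follows from (7). Every resulting $H$ has rank at most $D$ and trace at most $2/T\le t_D$. The sequence therefore lies in $\mathcal S(t)$.

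Because $T-1\ge1/t_D$, Lemma 6(a), (7) and (9) give
$$I(\Theta;Z)\le c_2kD+c_1Dd_1\le(16c_2+4c_1)d_1d_2=d_1d_2/200 .$$
As $T\le3/t_D$, Lemma 5 gives an average gap of at least $c_1\varepsilon/2400$. Some sequence in the support has at least this gap. □

### B.2 Additional results of Theorem 1

*Proof of Corollary 1.* In case (i), $D\asymp\varepsilon^{-1/\alpha}$. The three thresholds of Theorem 1 become
$$M\asymp\varepsilon^{-(\alpha+1)/\alpha},\qquad B\asymp\varepsilon^{-2/\alpha},\qquad MB\asymp\varepsilon^{-(\alpha+2)/\alpha}.$$
Let $\rho$ be the stated minimum. If $\varepsilon$ is a small constant multiple of $\rho$, all conditions of part (b) hold. If $\varepsilon$ is a large polylogarithmic multiple of $\rho$, one condition of part (a) holds. Should this $\varepsilon$ exceed $1/2$, the output $0$ has gap at most $1<2\varepsilon$.

In case (ii), $D=\min\{d,\lfloor1/\varepsilon\rfloor\}$, and we make the same two choices of $\varepsilon$. With the first, the conditions of part (b) hold for both candidate values of $D$. With the second, a condition of part (a) holds for at least one candidate, and hence for their minimum. □

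*Proof of Remark 3.* Averaged stochastic gradient descent on $M$ i.i.d. examples has excess loss $O(\sigma/\sqrt M+1/M)$ for a smooth nonnegative convex loss with optimum at most $\sigma^2$ in the unit ball (Srebro et al., 2010). Thus $M\ge\sigma^2/\varepsilon^2$ suffices without any state.

Conversely, suppose that $M\le\sigma^2/(4\varepsilon^2)$ and that the other two conditions of Theorem 1(b) hold. Then $k=\lceil\max\{\sigma^{-2},B/(c_2D)\}\rceil$ satisfies (9). The resulting hard sequences have $L^*\le L(0)=1/(4d_1)\le1/k\le\sigma^2$. □

*Proof of Remark 4.* Given $\Psi$, the matrices $z_iz_i^\top$ are independent with Frobenius norm at most $5$. Hence $\mathbb E\|\Sigma-\mathbb E[\Sigma\mid\Psi]\|_F\le5/\sqrt n$. So $F$ differs from its population version by $O(n^{-1/2})$ in expectation, uniformly on $\mathcal V$. The clipping bound (4) also holds for the population loss. Finally, $\mathbb EL^*$ is at most the least population loss in the unit ball. Combining these facts with Theorem 1(a) proves the claim. □

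## C SELECTION-BASED MEMORY BUFFER

### C.1 Proof of Theorem 2

**Part (a).** Put $G_i=(\varepsilon/m)I+\sum_{j\le i}z_jz_j^\top$.

(1) *A spectral approximation.* We use the theorem of Batson et al. (2012). For $0<\eta<1$, any finite sum of rank-one positive semidefinite matrices in dimension $p$ is approximated within factors $1\pm\eta$ by a nonnegative reweighting of $O(p/\eta^2)$ of its terms. The reweighting is found deterministically.

Take $\eta=1/(20\Lambda)$ and work with the extended vectors $(z_i,1)$. Collect arriving examples in blocks of size $Cm/\eta^2$ at level zero. Whenever two completed blocks have the same level, merge them and reduce the result to one block at the next level. After each reduction, round the weights down to multiples of $\varepsilon/(50mN^2)$.

Each example passes through at most $\log_2N$ reductions, so the total multiplicative distortion lies in $[0.9,1.1]$. There are at most $N$ reductions, each involving at most $N$ examples. Rounding therefore changes the weighted sum of the $z_iz_i^\top$ by at most $0.11\varepsilon/m$ in norm. Adding $(\varepsilon/m)I$ to that sum gives, at every time $i$, a matrix $\hat G_i$ with
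$$G_i/2\preceq\hat G_i\preceq2G_i .$$
The extra coordinate keeps the total weight below $2N$. This step therefore stores $O(m\Lambda^3)$ examples, with $O(\Lambda)$ bits each.

Set $A=G_n/n$ and $\hat A=\hat G_n/n$. Then (1) always holds, with $\mu=\varepsilon/(mn)$.

(2) *Sampling.* When example $i$ arrives, give it the score $s_i$, the least integer power of two that is at least $\max\{z_i^\top\hat G_i^{-1}z_i,\ 1/N\}$. The sum $W_i=\sum_{j\le i}s_j$ fits in $O(\Lambda)$ bits. Since $z_i^\top G_i^{-1}z_i=1-\det G_{i-1}/\det G_i$,
$$W_n\le2+4\sum_iz_i^\top G_i^{-1}z_i\le2+4\log\frac{\det G_n}{\det G_0}\le Cm\Lambda .$$
Keep $Rb$ further slots. Independently for each slot, overwrite it by example $i$ with probability $s_i/W_i$, and record the score and arrival time in the state. Given $\Psi$, the scores are deterministic. The final slots are therefore i.i.d. with $\pi_i=s_i/W_n$. Moreover, $G_n\succeq G_i$ implies
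$$\frac{\|z_i\|_{A^{-1}}^2}{n\pi_i}\le\frac{W_n\,z_i^\top G_i^{-1}z_i}{s_i}\le2W_n\le Cm\Lambda. \tag{10}$$

(3) *Sketch error.* Take $K=2k+8$. Let $u_j$ be given by Lemma 1 for $(\hat A,v_{j-1},\Omega_j)$ with $r=k$. Then $\mathbb E\|u_j\|^4\le100$. By (1),
$$\mathbb E\|v_{j-1}-\Omega_ju_j\|_\Sigma^2\le\frac Ck\,\mathbb E\,\tau_k(A)\le\frac Ck\big(\mathbb E\,\tau_k(\Sigma)+2\varepsilon\big).$$
Let $P$ project onto the top $k-1$ eigenvectors of $H$. The range of $\Psi^\top P$ and the label axis span a subspace of dimension at most $k$. Each $z_i$ lies within $\|\Psi^\top(I-P)x_i\|$ of this subspace. Hence $\mathbb E\,\tau_k(\Sigma)\le\tau_{k-1}(H)\le t_k$.

Since $\varepsilon\le t_k$, (10) now gives $V_j\le Cm\Lambda t_k/(bk)$. With $b=\lceil m\Lambda t_k/(\varepsilon k)\rceil$, Lemma 4 gives gap $O(\varepsilon)$.

(4) *Memory.* Recall that $m=O(\Lambda D)$ and $D\le M_k$. The buffer holds $O(m\Lambda^3+Rb)=O(\Lambda^4M_k)$ examples. Their weights, scores and indices take $O(\Lambda^5M_k)$ bits. The sketches take $O(\Lambda^3kD)$ bits.

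**Part (b).** Let $M'=\max\{M,D\}$, so that $M'\le M_k$ and $M'\le kD$. Use Appendix A.3 with
$$T=2,\qquad a^2=\varepsilon kM'/D,\qquad\beta^2=\varepsilon D,\qquad\gamma^2=c_1D/M' .$$
Then $a^2\le t_k$, $\beta^2\le t_D\le t_k$ and $\gamma\le1/2$. Also $a^2\gamma^2=c_1\varepsilon k$, so (5) follows from (7).

Every resulting sequence lies in $\mathcal S(t)$:

- For $j\le d_1$, we have $\tau_{j-1}(H)\le\operatorname{tr}H\le t_k\le t_j$.
- For $d_1<j\le D$, the tail $\tau_{j-1}(H)$ is at most the trace of the second block, which is at most $\beta^2\le t_j$.
- For $j>D$, the tail is zero.

Each task has length $s\le CM'\le CkD\le C\varepsilon^{-2}$. By Lemma 6(b) and $M+B\le ckD$,
$$I(\Theta;Z)\le ckD+c_1Dd_1+C\sqrt c\,kD .$$
By (7), this is at most $d_1d_2/200$ when $c$ is small. Lemma 5 gives an average gap of at least $c_1\varepsilon k/(1600d_1)\ge c_1\varepsilon/1600$. The argument uses the memory constraint only just before the last task. □

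### C.2 Additional results of Theorem 2

*Proof of Corollary 2.* Here $D\asymp\varepsilon^{-1/\alpha}$ and $M_k\asymp D^{1+\alpha}/k^\alpha$, with constants depending on $\alpha$.

For the lower bound, take $\varepsilon$ to be a small constant multiple of $\rho$, and let $k=\lceil2B/(cD)\rceil$. Then $k\le D$ and $M+B\le ckD$. If $k=1$, then $M\le D\le M_1$. Otherwise $k\le4B/(cD)$, so $M_k$ is at least a constant times $D^{1+2\alpha}/B^\alpha$. This exceeds $M$ by the choice of $\varepsilon$. Theorem 2(b) applies, and its hard sequence has length at most $N$.

For the upper bound, take $\varepsilon$ to be a large polylogarithmic multiple of $\rho$. As before, we may assume $\varepsilon\le1/2$. Let $k=\lfloor B/(C'\Lambda^5D)\rfloor$ for a large constant $C'$. Since $M\le B$, we have $\rho^{-1/\alpha}\le B$, and hence $k\ge1$. If $k\ge D$, Theorem 1(a) needs no buffer. This covers the case $\rho=B^{-\alpha/2}$.

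Otherwise $\rho=(MB^\alpha)^{-\alpha/(2\alpha+1)}$, and
$$M_k=O\big(\Lambda^{5\alpha}D^{1+2\alpha}/B^\alpha\big)\le M/(C'\Lambda^5).$$
Since $M\le B$, both budgets of Theorem 2(a) are met. □
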